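# How Many Protocols Must a Defender Compose? The Case of the Early-Exit Password Checker

Claude

*Autonomous unpublished manuscript*

**Abstract.** A password checker that stops at the first wrong bit leaks information through its running time. Alvim, Chatzikokolakis, Kawamoto and Palamidessi modeled the choice of the order in which the $n$ bits are compared as a leakage game with hidden choice. For one run, a uniform prior and Bayes vulnerability, they proved that the uniform mixture of all $n!$ orders is optimal. We ask how many orders are needed in the same setting. We show that the least multiplicative leakage achievable with $k$ orders is $n/k+\frac1e\ln\min(k,n)+O(1)$, uniformly in $n$ and $k$. Hence the distance from the optimum is bounded exactly when $k=\Omega(n)$. Reaching the optimum is far more expensive. With $r=\lfloor\sqrt{n+1}\rfloor$ and $n\ge4$, every optimal strategy uses at least $\binom nr=n^{(1/2+o(1))\sqrt n}$ orders, and $(3+o(1))\binom nr$ orders suffice. For $k<\binom nr$, the distance from the optimum lies between $n^{-4}k^{-8}$ and $n^{3/2}k^{-1/2}$.

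## 1. Introduction

A defender can reduce the information leaked by a program by keeping several versions of it and running one at random. If the attacker cannot tell which version ran, the mixture may leak much less than any of its components. Alvim et al. [1] formalized this defense as the *hidden choice* of protocols, and studied the games in which the defender chooses the mixing probabilities.

Their payoff does not count the versions in the mixture. This number is nevertheless a cost. Precompiled versions must be stored, and a device that selects its version with $s$ random bits can use at most $2^s$ of them.

**Example 1 (Password checker).** In the case study of [1], a guess is compared with an $n$-bit password, one bit at a time, until a mismatch is found. Each of the $n!$ orders of the bits is a version of the program. Under a uniform prior, observing one run of a known version multiplies the attacker's chance of guessing the password by $n+1$. The uniform mixture of all versions is optimal [1, Section 7], and it reduces this factor to about $(\ln n)/e$.

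We ask what this defender can achieve with only $k$ versions. Throughout, the attacker observes one run, the prior is uniform, and leakage means multiplicative Bayes leakage. Let $\Lambda(n,k)$ be the least leakage of a mixture of at most $k$ orders, with arbitrary weights, and let $\Lambda^*(n)$ be the unrestricted optimum.

Our contributions are the following.

- We determine the trade-off between size and leakage up to an absolute additive constant (Theorem 3):
$$\Lambda(n,k)=\frac nk+\frac{\ln\min(k,n)}e+O(1).$$
The constant is very large. A simple family of rotations has a small constant, but loses a factor $e$ in the logarithmic term.

- We show that optimal strategies are rigid. For $n\ge4$, the first $r=\lfloor\sqrt{n+1}\rfloor$ bits checked by any optimal strategy form an exactly uniform $r$-set (Theorem 1). For 128-bit passwords this forces more than $2\cdot10^{15}$ versions.

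- We show that the resulting lower bound $\binom nr$ on the size of an optimal strategy is tight within a factor $3+o(1)$. It is tight within $1+o(1)$ when $n+1<r(r+1)$ (Theorem 2).

- We show that, for $k<\binom nr$, the gap $\Lambda(n,k)-\Lambda^*(n)$ decreases only polynomially in $k$ (Corollary 1).

**Plan of the paper.** Section 2 recalls the game, and Section 3 illustrates the question with rotations. Section 4 treats exactly optimal strategies, and Section 5 proves the trade-off. Section 6 discusses related work and Section 7 concludes. Three technical lemmas are proved in the Appendix.

## 2. Preliminaries

We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$. All implied constants are absolute. We set $\binom ab=0$ when $a<b$.

### 2.1. The password game

An *order* is a list $d=(d_1,\dots,d_n)$ of the elements of $[n]$. Its prefixes are the sets $D_t=\{d_1,\dots,d_t\}$. A password and a guess determine the set $S\subseteq[n]$ of bits in which they differ. If $S=\emptyset$, the checker accepts. Otherwise it rejects at the observable *exit time*
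$$T_d(S)=\min\{t:d_t\in S\}.$$

A *strategy* is a distribution $\delta$ on orders, and its *size* is the cardinality of its support. Put
$$f_\delta(t,S)=\Pr_{d\leftarrow\delta}[T_d(S)=t],\qquad M_\delta(t)=\max_S f_\delta(t,S).$$

Under a uniform prior, the multiplicative Bayes leakage of a channel is the sum of its column maxima [4]. For each guess, passwords correspond bijectively to sets $S$. So, whatever the attacker plays, the payoff of the game in [1] is $2^{-n}L(\delta)$, where
$$L(\delta)=1+\sum_{t=1}^nM_\delta(t)$$
is the leakage. This is also the largest multiplicative leakage of the channel over all priors and all nonnegative gain functions [3]. Our results therefore apply equally to a defender who minimizes that worst case.

Thus $\Lambda(n,k)$ is the minimum of $L(\delta)$ over strategies of size at most $k$, and $\Lambda^*(n)=\Lambda(n,n!)$. A strategy is *optimal* if $L(\delta)=\Lambda^*(n)$.

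### 2.2. The uniform strategy

Every order exits at time $t$ on exactly $\binom{n-t}{w-1}$ sets of size $w\geq1$. Hence, for every $\delta$, the average of $f_\delta(t,S)$ over these sizes-$w$ sets is
$$p_n(t,w)=\binom{n-t}{w-1}\Big/\binom nw .$$
Under the uniform strategy, $f_\delta(t,S)=p_n(t,|S|)$ for every nonempty $S$. Writing $p_n^*(t)=\max_wp_n(t,w)$, we obtain
$$M_\delta(t)\ge p_n^*(t)\ \text{ for all }\delta\text{ and }t,\qquad \Lambda^*(n)=1+\sum_tp_n^*(t).\tag{1}$$
This recovers the optimality theorem of [1]. It also shows that $\delta$ is optimal if and only if $f_\delta(t,S)\le p_n^*(t)$ for all $t$ and $S$.

**Lemma 1 (Column maxima).** *Let $w_t=\min\{n,\lfloor(n+1)/t\rfloor\}$.*

*(a) We have $p_n^*(t)=p_n(t,w_t)\ge1/n$, and $p_n(t,w)\le p_n^*(t)-n^{-3}$ for $w>w_t$.*

*(b) With $\theta=w/n$, we have $p_n(t,w)\le\frac n{n-t+1}\,\theta(1-\theta)^{t-1}$.*

*(c) We have $p_n^*(t)\ge\frac1{et}$, and $p_n^*(t)\le\frac1{e(t-1)}+\frac1n$ for $t\ge2$. Hence $\Lambda^*(n)=\frac1e\ln n+O(1)$.*

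The next lemma is the usual sampling argument [7, 8].

**Lemma 2 (Sampling).** *If $k\ge m/\eta^2$, there is a list of $k$ orders of $[m]$ with the following property. For every nonempty $S\subseteq[m]$, the exit time of a uniformly chosen member of the list is within total variation distance $\eta$ of the exit time of a uniformly random order.*

Both lemmas are proved in the Appendix.

## 3. An illustrative example

The simplest way to vary the order is to start at a random bit and continue cyclically.

**Proposition 1 (Rotations).** *Let $k\le n$, and choose the starting bit uniformly among $k$ consecutive bits. The leakage is at most $n/k+\ln k+2$. For $k=n$ it equals $1+\frac1n\sum_t\lfloor n/t\rfloor=\ln n+O(1)$.*

*Proof.* Two starting points that both exit at time $t$ on $S$ are at cyclic distance at least $t$. Otherwise one of them would meet the exit bit of the other before time $t$. Thus $M_\delta(t)\le\lceil k/t\rceil/k$. This is at most $1/t+1/k$ for $t<k$ and equals $1/k$ for $t\ge k$, which gives the first claim.

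For $k=n$, at most $\lfloor n/t\rfloor$ such starting points fit on the cycle. The set $S$ of multiples of $t$ attains this number. ∎

For $n=3$, the three rotations leak $8/3$, exactly as much as all six orders. For large $n$, the rotations leak about $e$ times the optimum. We will see that a different choice of $n$ orders removes this factor, although no polynomial number of orders is exactly optimal.

## 4. The size of optimal strategies

In this section $n\ge4$ and $r=\lfloor\sqrt{n+1}\rfloor$, so $r\le n/2$. Note that $w_t\ge t$ for $t\le r$, and $w_t\le r$ for $t>r$.

### 4.1. Optimal strategies have uniform prefixes

A *test function of degree $i$* is a function on subsets of $[n]$ of the form
$$\varphi(S)=\prod_{l=1}^i\big(\mathbf 1[a_l\in S]-\mathbf 1[b_l\in S]\big),$$
where $a_1,b_1,\dots,a_i,b_i$ are distinct.

We use the following classical fact [5, 6]. For $t\le n/2$, the space of real functions on $t$-subsets of $[n]$ is an orthogonal sum $V_0\oplus\dots\oplus V_t$. Here $V_i$ is spanned by the test functions of degree $i$, and is irreducible under the permutations of $[n]$.

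**Theorem 1 (Rigidity).** *Let $n\ge4$, let $\delta$ be a strategy, and put $\Delta=L(\delta)-\Lambda^*(n)$. For every $1\le t\le r$ and every $t$-set $R$,*
$$\Big|\Pr_\delta[D_t=R]-\binom nt^{-1}\Big|\le n^{3t}\Delta .$$
*In particular, $D_r$ is uniformly distributed under every optimal strategy.*

*Proof.* Put $\Delta_t=M_\delta(t)-p_n^*(t)\ge0$, so that $\Delta=\sum_t\Delta_t$. Fix a test function $\varphi$ of degree $i\ge1$, and let $\gamma_t=\mathbb E\,\varphi(D_t)$.

For a $t$-set $D$ and $w\ge i$,
$$\sum_{|S|=w,\ S\cap D=\emptyset}\varphi(S)=(-1)^i\binom{n-t-i}{w-i}\varphi(D).\tag{2}$$
Indeed, if $D$ contains both elements of a pair $\{a_l,b_l\}$, every term vanishes. If it contains neither, swapping $a_l$ and $b_l$ cancels the terms. In the remaining case, the nonzero terms come from the sets containing the $i$ paired elements outside $D$, and each equals $(-1)^i\varphi(D)$.

On sets of size $w=w_t$, the function $f_\delta(t,\cdot)-p_n^*(t)$ has mean zero and is at most $\Delta_t$. Its mean absolute value is therefore at most $2\Delta_t$. On the same sets, $\varphi$ has mean zero and $|\varphi|\le1$. Since
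$$f_\delta(t,S)=\Pr[S\cap D_{t-1}=\emptyset]-\Pr[S\cap D_t=\emptyset],$$
multiplying by $\varphi(S)$, summing, and using (2) gives, whenever $w=w_t\ge i$,
$$\left|\binom{n-t+1-i}{w-i}\gamma_{t-1}-\binom{n-t-i}{w-i}\gamma_t\right|\le2\Delta_t\binom nw.\tag{3}$$
We use this recurrence backwards for degree one, and forwards for higher degrees.

*Degree $i=1$.* Here (3) holds for every $t\in[n]$. Its first coefficient is $p_n^*(t)\binom nw\ge\frac1n\binom nw$, and its second coefficient is no larger than the first. So $|\gamma_{t-1}|\le|\gamma_t|+2n\Delta_t$. Since $\gamma_n=0$, we get $|\gamma_t|\le2n\Delta$ for all $t$.

*Degree $i\ge2$.* Let $i\le t\le r$, so that $w=w_t\ge i$. We have $t+w\le tw\le n+1$, and equality throughout would force $t=w=2$ and $n=3$. Hence $t+w\le n$, and the second coefficient in (3) is positive.

The ratio of the first coefficient to the second is $(n-t+1-i)/(n-t+1-w)\le n$. In falling factorials,
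$$\binom nw\Big/\binom{n-t-i}{w-i}=\frac{(n)_{t+i}}{(w)_i\,(n-w)_t}\le n^{2t}.$$
Thus $|\gamma_t|\le n|\gamma_{t-1}|+2n^{2t}\Delta_t$. As $\varphi$ vanishes on sets of size less than $i$, we have $\gamma_{i-1}=0$. By induction, $|\gamma_t|\le2n^{2t}\Delta$.

Now fix $t\le r$ and let $h(R)=\Pr[D_t=R]-\binom nt^{-1}$. Write $h=h_1+\dots+h_t$ with $h_i\in V_i$, using the inner product of counting measure. We have shown that $|\langle h,\varphi\rangle|\le2n^{2t}\Delta$ for all test functions of degrees $1,\dots,t$.

The average of $\varphi\varphi^{\mathsf T}$ over the test functions of degree $i$ is symmetric and commutes with permutations. By irreducibility it acts on $V_i$ as a scalar. Taking traces, this scalar is $\|\varphi\|^2/\dim V_i\ge1/\dim V_i$. Therefore $\|h_i\|^2\le(2n^{2t}\Delta)^2\dim V_i$. Summing over $i$ gives $\|h\|\le2n^{5t/2}\Delta\le n^{3t}\Delta$. ∎

**Corollary 1.** *If $n\ge4$ and $k<\binom nr$, then*
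$$n^{-4}k^{-8}\le\Lambda(n,k)-\Lambda^*(n)\le n^{3/2}k^{-1/2}.$$

*Proof.* The upper bound follows from Lemma 2 with $\eta=\sqrt{n/k}$.

For the lower bound, let $t\le r$ be least with $\binom nt>k$. A strategy of size at most $k$ gives probability zero to some $t$-set, so $\Delta\ge n^{-4t}$ by Theorem 1. Since $t-1\le\sqrt n$, we have $k\ge\binom n{t-1}\ge n^{(t-1)/2}$. Hence $n^{4t}\le n^4k^8$. ∎

### 4.2. A matching optimal strategy

Let $K(n)$ be the least size of an optimal strategy, and put $\nu=\lfloor(n+1)/r\rfloor-r+1$. Since $r^2\le n+1\le r(r+2)$, we have $\nu\in\{1,2,3\}$. Moreover, $\nu=1$ exactly when $n+1<r(r+1)$.

**Theorem 2 (Size of optimal strategies).** *For $n\ge4$,*
$$\binom nr\le K(n)\le\big(\nu+O(n^{-1/2})\big)\binom nr .$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound we may assume that $n$ is large. Put $q=r-3$ and $v_t=\max\{q,\min(t,w_t)\}$, and consider the linear equations
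$$f_\delta(t,S)=p_n(t,|S|)\qquad(t\in[n],\ 1\le|S|\le v_t).\tag{4}$$

*There is a small solution.* The uniform strategy satisfies (4). By Carathéodory's theorem, so does a strategy whose size is at most one more than the number of equations.

We have $\min(t,w_t)\ge i$ exactly when $i\le t\le(n+1)/i$. So $v_t=r$ for $\nu$ values of $t$, and $v_t\in\{r-2,r-1\}$ for $O(1)$ values. All other $v_t$ equal $r-3$. Since $\binom n{i-1}=O(n^{-1/2})\binom ni$ for $i\le r$, the number of equations is $(\nu+O(n^{-1/2}))\binom nr$.

*Every solution is close to the uniform strategy.* Let $\delta$ satisfy (4). Put $G(t,S)=\Pr_\delta[S\cap D_t=\emptyset]$, and let $G_0(t,S)$ be the same probability for the uniform strategy. We claim that $|G-G_0|\le2n^{-5}$ everywhere.

Summing (4) over times shows that $G=G_0$ when $|S|\le q$. By inclusion–exclusion, $\Pr_\delta[R\subseteq D_t]$ then has its uniform value for $|R|\le q$. That value is at most $(t/n)^{|R|}$. With $x=t|S|/n$, the Bonferroni inequalities give
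$$|G(t,S)-G_0(t,S)|\le2x^q/q!\,.$$
For large $n$, this is at most $n^{-5}$ whenever $x\le5\ln n+1$.

For larger $x$, choose $S'\subseteq S$ with $5\ln n\le t|S'|/n\le5\ln n+1$. Then $G_0(t,S')\le(1-t/n)^{|S'|}\le n^{-5}$, and so $G(t,S')\le2n^{-5}$. By monotonicity, both $G(t,S)$ and $G_0(t,S)$ lie in $[0,2n^{-5}]$. This proves the claim. It follows that
$$|f_\delta(t,S)-p_n(t,|S|)|\le4n^{-5}\qquad\text{for all }t\text{ and all }S\ne\emptyset.\tag{5}$$

*Every solution is optimal.* The function $f_\delta(t,\cdot)$ is a multilinear polynomial of degree at most $t$ in the indicator vector of $S$. It is therefore determined by its values on sets of size at most $t$. For $t\le r$ we have $v_t\ge t$, so it agrees everywhere with that of the uniform strategy.

For $t>r$ we have $v_t\ge w_t$. Then $f_\delta(t,S)\le p_n^*(t)$ follows from (4) when $|S|\le w_t$, and from (5) and Lemma 1(a) when $|S|>w_t$. ∎

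## 5. The trade-off between size and leakage

**Theorem 3 (Trade-off).** *There is an absolute constant $C$ such that, for all $n\ge2$ and $k\ge1$,*
$$0\le\Lambda(n,k)-\frac nk-\frac{\ln\min(k,n)}e\le C .$$

Comparing with Lemma 1(c) gives two thresholds.

**Corollary 2.** *Let $k=k(n)$ and $n\to\infty$. Then $\Lambda(n,k)-\Lambda^*(n)$ is bounded if and only if $k=\Omega(n)$. Also, $\Lambda(n,k)/\Lambda^*(n)\to1$ if and only if $k\ln n/n\to\infty$.*

The lower bound in Theorem 3 is short. By (1) and Lemma 1(c), $M_\delta(t)\ge1/(et)$, which settles $k\ge n$. A strategy of size at most $k$ gives probability at least $1/k$ to some order $d$, so $M_\delta(t)\ge f_\delta(t,\{d_t\})\ge1/k$. For $k<n$, use the first bound for $t\le k$ and the second for $t>k$.

For the upper bound, if $k>n/2$ we use only $\lfloor n/2\rfloor$ orders. If $k$ is bounded we use Proposition 1. From now on, $k\le n/2$ and $k$ exceeds a large absolute constant.

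### 5.1. Changing windows slowly

Every exponential distribution has density at most $1/(es)$ at time $s$, so we want exit times that resemble exponential variables. We obtain them by reading a small *window* of bits in randomly ordered blocks. A random delay spreads the exit time at scales finer than a block.

Before a window runs out, we move to a larger one. The number of moves grows with $k$, so we cannot afford constant extra leakage for each. The next lemma shows that a move is cheap when its time is spread over many scales.

**Lemma 3 (Slow switching).** *Let $H=\ln(t_1/t_0)\ge1$, and let $\tau^*$ have density $1/(Hs)$ on $[t_0,t_1]$. There is a function $g\ge0$ with*
$$\int_0^\infty g(s)\,\frac{ds}s=O\Big(\frac{\ln(1+H)}H\Big)$$
*such that, for all $\lambda,\xi\ge0$ and $s>0$,*
$$\lambda e^{-\lambda s}\Pr[\tau^*\ge s]+\mathbb E\big[\xi e^{-\lambda\tau^*-\xi(s-\tau^*)};\ \tau^*<s\big]\le\frac{1/e+g(s)}s .$$

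The left side is the exit density of a process whose exit rate changes from $\lambda$ to $\xi$ at time $\tau^*$. The proof is in the Appendix.

### 5.2. The strategy

**Scales.** Let $\kappa=\lfloor\log_2k\rfloor$ and $I=\lfloor\kappa^{1/3}\rfloor$. Put $z_i=1$ for $i\le0$, and $z_i=2^{\kappa-(I-i)^3}$ for $1\le i\le I$. Fix a large absolute constant $I_0$, and let $J$ be the largest integer with $I-4J\ge I_0$. Then $J\ge1$ and $z_{4J}=\Omega(k)$. Put
$$\ell_j=(I-4j)^2,\qquad\varepsilon_j=2^{-\ell_j},\qquad\eta_j=2^{-100\ell_j}.$$
If $I_0$ is large enough, then for $0\le j\le J$ and all $i\ge0$ with $|i-4j|\le8$,
$$2^{2\ell_j}\le\frac{z_{i+1}}{z_i}\le2^{7\ell_j},\qquad\ell_{j+1}\ge\frac{\ell_j}2,\qquad z_{4j+4}\le2^{\kappa-1202\ell_j}.\tag{6}$$

**Bits.** Partition $[n]$ into *windows* $W_0,\dots,W_J$, *pools* $P_0,\dots,P_{J-1}$ and a remainder $Q$, with $|W_j|=|P_j|=N_j:=z_{4j+4}$. The windows and pools hold at most $4N_J\le k$ bits, so $|Q|\ge k$. Cut $W_j$ into blocks of $b_j:=z_{4j-5}$ bits. Each block, each pool and $Q$ is regarded as a fixed list. The pools serve to create delays.

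**Parameters.** The strategy draws $u$ uniformly from $\{0,\dots,k-1\}$, and the order is a function of $u$. Put
$$h_j=u\bmod z_{4j},\qquad c_j=h_{j+1}-h_j\in[0,N_j).$$

Take the $1200\ell_j$ binary digits of $u$ that begin at position $\log_2N_j$, where position $0$ is least significant. Split them by position modulo $4$ into seeds of $300\ell_j$ digits. The seed of residue $j\bmod2$ determines a list $A_j$. The seeds of residues $2$ and $3$ determine integers $\tau_j$ and $\rho_j$. For uniformly random seeds, we require the following.

- For $0\le j\le J$, the list $A_j$ is an arrangement of the blocks of $W_j$, drawn from a family given by Lemma 2 with accuracy $\eta_j$. There are at most $2^{63\ell_j}$ blocks, so the seed is long enough.

- For $1\le j<J$, let $\tau_j^*$ have density proportional to $1/s$ on $[z_{4j+2},z_{4j+3}]$. Then $\tau_j$ is a multiple of $b_{j+1}$ in this interval. Its law is within total variation distance $\eta_j$ of that of $b_{j+1}\lceil\tau_j^*/b_{j+1}\rceil$.

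- For $1\le j<J$, let $\rho_j^*$ be exponential with mean $z_{4j+5}$. Then $\rho_j$ is a multiple of $b_{j+1}$ in $[0,z_{4j+6}/2]$. Its law is within total variation distance $\eta_j$ of that of $b_{j+1}\lceil\rho_j^*/b_{j+1}\rceil$.

- $\tau_0$ is uniform on $\{0,\dots,N_0-1\}$, and $\rho_{-1}=\rho_0=0$.

The laws of $\tau_j$ and $\rho_j$ are obtained by rounding probabilities to multiples of $2^{-300\ell_j}$. This suffices because each variable has at most $2^{49\ell_j}$ values, and because $\Pr[\rho_j^*>z_{4j+6}/2]\le\eta_j/2$.

**The order.** Write $A(a,b]$ for entries $a+1,\dots,b$ of a list $A$. The checker proceeds in three phases.

1. For $j=0,\dots,J-1$, it reads *segment $j$*:
$$A_j(\rho_{j-1},\tau_j],\quad A_{j+1}(0,\rho_j],\quad P_j(0,c_j],\quad A_j(\tau_j,N_j].$$
2. It reads $A_J(\rho_{J-1},N_J]$ and then $Q(0,u]$.
3. It reads the unread bits of $P_{J-1},\dots,P_0,Q$, in this sequence, traversing each list backwards.

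Since $\rho_{j-1}\le\tau_j\le N_j$ and $\rho_{J-1}\le N_J$, every bit is listed exactly once. This defines a strategy of size at most $k$. We write $f$ and $M$ for its functions $f_\delta$ and $M_\delta$.

### 5.3. Leakage of the strategy

For $0\le j<J$, define the list
$$\Gamma_j=A_j(0,\tau_j],\ \ A_{j+1}(0,\rho_j],\ \ P_j(0,c_j],\ \ A_j(\tau_j,N_j],\ \ A_{j+1}(\rho_j,N_{j+1}].$$
Given $S$, let $T_j$ be the position of the first element of $S$ in $\Gamma_j$. Here and below, a position that does not exist is $\infty$. Put $o_j=N_0+\dots+N_{j-1}\le2z_{4j}$. We use two observations.

**Locality.** For $j\le J$, segments $0,\dots,j-1$ have total length $o_j+h_j+\rho_{j-1}\le z_{4j+2}$. For $j<J$, they include the first $\rho_{j-1}$ entries of $\Gamma_j$. The order then follows $\Gamma_j$ at least up to its entry $z_{4j+6}$, because $A_{j+1}$ is next read up to an entry at least that large. Hence the first $z_6$ entries of the order are those of $\Gamma_0$. Moreover, for $1\le j<J$ and $z_{4j+2}<t\le z_{4j+6}$,
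$$\text{an exit at time }t\text{ implies }\ T_j=t-o_j-h_j.\tag{7}$$

**Independence.** The variables $h_j,c_j,A_j,A_{j+1},\tau_j,\rho_j$ depend on disjoint sets of digits of $u$. By (6), all these digits lie below position $\kappa-\ell_j$. Each residue of $u$ modulo $2^{\kappa-\ell_j}$ has probability at most $(1+\varepsilon_j)2^{\ell_j-\kappa}$. So, at the price of a factor $1+\varepsilon_j$, we may treat these digits as independent fair bits. The six variables are then independent.

We now bound the leakage in three ranges of times.

**Lemma 4 (Early times).** $\displaystyle\sum_{t\le z_6}M(t)\le\frac1e\ln z_6+O(1)$.

*Proof.* We work with independent digits, which is harmless because $\varepsilon_0\ln z_6=O(1)$. Put $N=N_0$. Then
$$\Gamma_0=A_0(0,\tau_0],\ P_0(0,c_0],\ A_0(\tau_0,N],\ A_1 .$$
Both $\tau_0$ and $c_0$ are uniform on $N$ values, and $b_0=b_1=1$.

An exit at time $t$ in the first piece requires $t\le N$, and has probability at most $p_N^*(t)+\eta_0$. An exit at time $t$ in the pool determines $\tau_0$. A later exit at time $t$ determines $c_0$, given $A_0$ and $A_1$. Each of the last two events thus has probability at most $1/N$. By Lemma 1(c), the times $t\le4N$ contribute at most $\frac1e\ln N+O(1)$.

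For $4N<t\le z_6$, the exit is at position $t-N-c_0>t-2N$ of $A_1$. This has probability at most $\frac1{e(t-2N)}+\frac1{N_1}+\eta_1$. Since $z_6\le N_1$ and $z_6\eta_1\le1$, these times contribute at most $\frac1e\ln(z_6/N)+O(1)$. ∎

**Lemma 5 (Middle times).** *For $1\le j<J$,*
$$\sum_{z_{4j+2}<t\le z_{4j+6}}M(t)\le\frac1e\ln\frac{z_{4j+6}}{z_{4j+2}}+O\Big(\frac{\ln\ell_j}{\ell_j}\Big).$$

*Proof.* Drop the index $j$ from $\ell,\varepsilon,\tau,\rho,c,o,N$, and put
$$b=z_{4j-1},\quad B=z_{4j},\quad t_0=z_{4j+2},\quad t_1=z_{4j+3},\quad\mu=1/z_{4j+5},\quad t_2=z_{4j+6}.$$
In the sequence $b,B,t_0,t_1,N,1/\mu,t_2,N_{j+1}$, each term is at most $\varepsilon^2$ times the next. The block sizes of $W_j$ and $W_{j+1}$ both divide $b$.

*Step 1: averaging over the delay.* Fix $S$ and $t\in(t_0,t_2]$. Let
$$U=(t-o-B,\ t-o],\qquad U^+=(t-o-B-2b,\ t-o+2b].$$
Then $U^+\subseteq[(1-\varepsilon)t,(1+\varepsilon)t]$. With independent digits, $h_j$ is uniform on $B$ values and independent of $T_j$. So (7) gives
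$$f(t,S)\le\frac{1+\varepsilon}B\Pr[T_j\in U],$$
where $\Pr$ now refers to independent digits. We will prove that
$$\Pr[T_j\in U]\le(1+O(\varepsilon))\int_{U^+}\frac{1/e+g(s)}s\,ds+O(\eta_{j+1}),\tag{8}$$
where $g$ comes from Lemma 3 and does not depend on $S$.

This implies the lemma. As $t$ varies, each real $s$ lies in at most $B+4b=(1+O(\varepsilon))B$ intervals $U^+$. By (6), the additive errors total $O(\eta_{j+1}t_2/B)=O(\varepsilon)$. Finally, $\ln(t_2/t_0)$ and $H=\ln(t_1/t_0)$ are both $\Theta(\ell)$.

*Step 2: the four ways to exit.* Let $Y$ be the position of the first element of $S$ in $A_{j+1}$. Let $X$ be the corresponding position in the list obtained by deleting $W_{j+1}$ from $\Gamma_j$. That list has length $N'=N+c\le2N$. The cases are:

| Case | Condition | Value of $T_j$ |
|---|---|---|
| (i) | $X\le\tau$ | $X$ |
| (ii) | $X>\tau$ and $Y\le\rho$ | $\tau+Y$ |
| (iii) | $\tau<X<\infty$ and $Y>\rho$ | $\rho+X$ |
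| (iv) | $X=\infty$ and $Y>\rho$ | $N'+Y$ |

Let $X_0$ be the position of the first element of $S$ in $A_j$. Then $X\le\tau$ if and only if $X_0\le\tau$, and in that case $X=X_0$.

*Step 3: passing to continuous variables.* At an additive cost $O(\eta_j)$, we may take $\tau$ and $\rho$ to be the roundings of independent variables $\tau^*$ and $\rho^*$. At an additive cost $O(\eta_{j+1})$, we may give the indices of the blocks containing $X_0$ and $Y$ the laws they have under uniformly random block orders.

Suppose that a fraction $\theta$ of the $m$ blocks of a window meet $S$, and put $\theta'=(1-\varepsilon)\theta<1$. By Lemma 1(b), the first such block has a given index $i\le\varepsilon m$ with probability at most $(1-\varepsilon)^{-2}\theta'(1-\theta')^{i-1}$. Its index exceeds $\varepsilon m$ with probability at most $(1-\theta')^{\varepsilon m}$.

So, for events that do not distinguish indices beyond $\varepsilon m$, we may replace the index by a geometric variable at the price of a factor $1+O(\varepsilon)$. We represent the two geometric variables as $\lceil X^*/b_j\rceil$ and $\lceil Y^*/b\rceil$. Here $X^*$ and $Y^*$ are independent exponential variables of finite rates $\lambda,\xi\ge0$, and rate $0$ means the value $\infty$.

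Before making these replacements, we enlarge each event by letting $X_0$ and $Y$ lie anywhere in their blocks. This does not affect their comparisons with $\tau$ and $\rho$, which are multiples of $b$. All rounding errors in $T_j$ are covered by passing from $U$ to $U^+$. The replacement for $Y$ is always allowed, since $t\le t_2\le\varepsilon N_{j+1}$. The replacement for $X_0$ is allowed when $t\le\varepsilon N$.

*Step 4: times $t\le t_1/\varepsilon$.* Here $t\le\varepsilon N$, so case (iv) is impossible. After the replacements, the event $T_j\in U$ in cases (i), (ii) and (iii) implies, respectively,
$$\{X^*\in U^+,\ \tau^*>X^*-b\},\qquad\{X^*>\tau^*,\ \tau^*+Y^*\in U^+\},\qquad\{\rho^*+X\in U^+\}.$$
The probabilities of these events are at most the integrals over $s\in U^+$ of
$$\lambda e^{-\lambda s}\big(\Pr[\tau^*\ge s]+\varepsilon\big),\qquad\mathbb E\big[\xi e^{-\lambda\tau^*-\xi(s-\tau^*)};\ \tau^*<s\big],\qquad\mu .$$
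For the first bound we used that $\tau^*$ has density at most $1/t_0\le\varepsilon/b$. Since $\lambda e^{-\lambda s}\le1/s$ and $\mu\le\varepsilon/s$, Lemma 3 gives (8).

*Step 5: times $t>t_1/\varepsilon$.* Condition on $\tau$, $c$ and $A_j$, and replace only $\rho$ and $Y$. For $s\in U^+$ we have $\tau\le2\varepsilon s$, so case (i) is impossible.

Now $Y\le\rho$ becomes $Y^*\le\rho<\rho^*+b$, while $Y>\rho$ becomes $Y^*>\rho\ge\rho^*$. The contributions of cases (ii), (iii) and (iv) are therefore at most the integrals over $U^+$ of
$$\begin{aligned}
\phi_2(s)&=e^{\mu b}\,\xi e^{-(\xi+\mu)(s-\tau)},\\
\phi_3(s)&=\mu e^{-(\xi+\mu)(s-X)}\,\mathbf 1[s>X]&&\text{(only if }X<\infty),\\
\phi_4(s)&=\xi e^{-\xi(s-N')}\big(1-e^{-\mu(s-N')}\big)\,\mathbf 1[s>N']&&\text{(only if }X=\infty).
\end{aligned}$$

If $s\le N/\varepsilon$, then $\phi_2\le e^{\mu b}/(e(s-\tau))$ and $\phi_3,\phi_4\le\mu\le\varepsilon/s$.

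If $s>N/\varepsilon$, put $s_0=s-2N\ge(1-2\varepsilon)s$. For finite $X$,
$$\phi_2+\phi_3\le e^{\mu b}(\xi+\mu)e^{-(\xi+\mu)s_0}\le\frac{e^{\mu b}}{es_0}.$$
For $X=\infty$, using $\tau\le N'$,
$$\phi_2+\phi_4\le e^{\mu b}\,\xi e^{-\xi s_0}\big(e^{-\mu(s-\tau)}+1-e^{-\mu(s-N')}\big)\le\frac{e^{\mu b}}{es_0}.$$

In every case the total is at most $(1+O(\varepsilon))/(es)$. This proves (8). ∎

**Lemma 6 (Late times).** *For $t>z_{4J+2}$ we have $M(t)=O(1/k)$. For $t>3k$ we have $M(t)\le1/k$.*

*Proof.* Fix $S$ and count the values of $u$ that exit at time $t$. Phase 1 is over by time $z_{4J+2}$.

An exit in phase 2 occurs at time $o_J+h_J+y$, where $y$ is the position of the first element of $S$ in $A_J$ followed by $Q$. The number $y$ depends only on $\lfloor u/z_{4J}\rfloor$. Given this quotient, $t$ determines $h_J$ and hence $u$. So there are at most $\lceil k/z_{4J}\rceil=O(1)$ such values of $u$. Phase 2 is over by time $2k$.

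Phase 3 follows a fixed linear order $\prec$ on the pools and $Q$, skipping the bits already read. If the exit is in phase 3, no bit of $S$ was read earlier. The exit bit is then the $\prec$-first element $x$ of $S$, whatever $u$ is. It is read at time
$$N_0+\dots+N_J+\operatorname{rank}_\prec(x)+\#\{x'\succ x:\ x'\text{ was read in phase 1 or 2}\}.$$

If $x\in Q$, the last term is $u$, so at most one value of $u$ exits at time $t$.

If $x\in P_j$, the last term is $u+c_0+\dots+c_j=u+(u\bmod N_j)$. This function of $u$ takes each value at most twice, and the exit time is at most $3k$. ∎

*Proof of the upper bound in Theorem 3.* The $\ell_j$ are distinct squares, so $\sum_j\ln\ell_j/\ell_j=O(1)$. By Lemmas 4 and 5, the times up to $z_{4J+2}\le k$ contribute at most $\frac1e\ln k+O(1)$. By Lemma 6, the remaining times contribute at most $n/k+O(1)$. ∎

## 6. Related work

The game and the optimality of the uniform strategy are due to Alvim et al. [1]. The same authors study equilibria of general leakage games in [2]. To our knowledge, the size of the strategies in the password game has not been studied. The result of [1] gives $K(n)\le n!$, and Carathéodory's theorem applied to the whole channel gives $K(n)\le n2^n$.

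In ordinary zero-sum games with payoffs in $[0,1]$, Althöfer [7] and Lipton and Young [8] showed that there are $\varepsilon$-optimal strategies of size $O(\log m/\varepsilon^2)$, where $m\ge2$ counts the opponent's actions. Lemma 2 is their sampling argument. Their bound does not carry over to hidden choice. In the password game all actions of the attacker are equivalent, yet the defender needs many orders.

Broder et al. [11] studied min-wise independent permutations, for which exact families have size exponential in $n$ and approximate families have polynomial size. Their condition concerns *which* element of $S$ comes first. Ours concerns *when* it comes, and consists of inequalities. Small families of permutations with prescribed exact uniformity are studied in [12]. In Theorem 1, uniformity is instead a consequence of optimality.

The proof of Theorem 2 uses two known ideas. Small sample spaces are obtained from linear constraints in [9], and inclusion–exclusion is used to show that limited independence approximates conjunctions in [10].

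Starting at a random index is a known inexpensive substitute for full shuffling in defenses against power analysis. Veyrat-Charvillon et al. [13] compare the two in that setting. Afshani et al. [14] determine the query complexity of an early-exit comparison with one fixed hidden order. Other quantitative defenses against timing attacks pad the running time [15, 16]. The strategies considered here only reorder the comparisons.

## 7. Conclusion and future work

For the one-run password game with uniform prior and Bayes vulnerability, we determined the leakage achievable with $k$ protocols up to an additive constant. We also determined the size of the smallest optimal composition up to a factor $3+o(1)$. Linearly many protocols bring the defender within a constant of the equilibrium leakage, whereas the equilibrium itself requires $\Theta\big(\binom n{\lfloor\sqrt{n+1}\rfloor}\big)$.

We do not know whether the factor $\nu$ in Theorem 2 is necessary, and the exponents in Corollary 1 do not match. The constant in Theorem 3 is far too large for practical password lengths, so a simple explicit family with the same leading terms would be useful. The same questions can be asked for a known non-uniform prior.

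## Appendix. Proofs of technical results

### A.1. Proofs of Section 2

*Proof of Lemma 1.* (a) We have $p_n(t,w)=0$ for $w>n-t+1$. For $2\le w\le n-t+1$,
$$\frac{p_n(t,w)}{p_n(t,w-1)}=1+\frac{n+1-tw}{(w-1)(n-w+1)} .$$
Also $w_t\le n-t+1$. This is clear if $t=1$ or $w_t=1$, and otherwise $t+w_t\le tw_t\le n+1$. The displayed ratio is at least $1$ for $w\le w_t$, and at most $1-n^{-2}$ for $w>w_t$. Since $p_n(t,1)=1/n$, part (a) follows.

(b) In a uniformly random order, the first $t-1$ bits avoid a given $w$-set with probability at most $(1-\theta)^{t-1}$. The next bit then belongs to the set with probability $w/(n-t+1)$.

(c) Put each bit in $S$ independently with probability $1/t$. The exit time is $t$ with probability $\frac1t(1-\frac1t)^{t-1}\ge\frac1{et}$, which gives the lower bound.

For $2\le t\le(n+1)/2$, part (b) gives
$$p_n^*(t)\le\frac n{e(t-1)(n-t+1)}=\frac1{e(t-1)}+\frac1{e(n-t+1)}\le\frac1{e(t-1)}+\frac1n .$$
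For larger $t$, we have $w_t=1$ and $p_n^*(t)=1/n$. ∎

*Proof of Lemma 2.* Draw $k$ independent uniform orders. Fix $S$ and a set of times. By Hoeffding's inequality, the empirical probability of exiting at one of these times exceeds the true one by more than $\eta$ with probability at most $e^{-2k\eta^2}\le e^{-2m}$. There are at most $4^m<e^{2m}$ such pairs, so some list works for all of them. ∎

### A.2. Proofs of Section 5

*Proof of Lemma 3.* Let $\Phi$ be the left side. For $s<t_0$ it is at most $1/(es)$, and we set $g(s)=0$.

Let $s\ge t_0$, and put
$$x=\lambda s,\quad y=\xi s,\quad v=\tau^*/s,\quad F=\Pr[v<1],\quad\sigma=\frac{\min(1,t_1/s)}H,\quad\psi(x)=xe^{-x}.$$
Then $\mathbb E[v;\,v<1]\le\sigma$, and the density of $v$ on $[\frac12,1]$ is at most $4\sigma$. Moreover,
$$s\Phi=(1-F)\psi(x)+\mathbb E\big[ye^{-xv-y(1-v)};\ v<1\big].$$

*Case $y\ge8$.* Splitting the expectation at $v=\frac12$ bounds it by $8e^{-4}F+4\sigma$. Hence
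$$s\Phi-1/e\le4\sigma-F/5 .$$
The right side is positive only if $F<20\sigma$, so it is at most $84\,\sigma^2/(F+\sigma)$.

*Case $y<8$.* Put $\alpha=(1-x)_+\le1$ and $\beta=(y-1)_+\le7$. For $v<1$ we have $e^{(y-x)v}\le1+e^8(\alpha+\beta)v$. There is an absolute $c>0$ such that $\psi(x)\le1/e-c\alpha^2$ and $\psi(y)\le1/e-c\beta^2$. Therefore
$$s\Phi-1/e\le\big(e^8\sigma\alpha-c(1-F)\alpha^2\big)+\big(e^8\sigma\beta-cF\beta^2\big).$$
The second bracket is at most $7e^8\sigma$, and also at most $e^{16}\sigma^2/(4cF)$ when $F>0$. It is thus at most $O(\sigma^2/(F+\sigma))$. The first bracket is bounded in the same way, with $1-F$ in place of $F$.

So, for a suitable absolute constant $C_1$, we may take
$$g(s)=C_1\Big(\frac{\sigma^2}{F+\sigma}+\frac{\sigma^2}{1-F+\sigma}\Big).$$
On $[t_0,t_1]$ we have $\sigma=1/H$ and $ds/s=H\,dF$. This range contributes $2C_1\ln(1+H)/H$ to $\int g(s)\,ds/s$. For $s>t_1$ we have $g(s)\le2C_1t_1/(Hs)$, which contributes at most $2C_1/H$. ∎
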